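# A short complexity proof for curvature-oriented variance reduction methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much analysis is needed to show that a stochastic cubic method finds a second-order stationary point under equality constraints? We give a short proof of the complexity bounds stated by Shi, Zuo, Liu and Wang for their method Carme-ALM. The same proof covers its unconstrained version, Carme. We give the cubic steps and the negative-curvature steps one common radius. A cubic step that ends inside this radius then preserves the outcome of the curvature test, and the theorem follows from one drift inequality. Batch sizes are constant after initialization, and no third or fourth derivatives are needed to reach second-order stationarity. Our parameter values differ from the original ones. Some change is necessary, because a quadratic example shows that the original statement fails for its printed values.

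**Keywords:** Equality constraints, cubic regularization, Fletcher's augmented Lagrangian, sample complexity

**MSC Classification:** 90C30, 90C26, 65K05

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_\xi[F(x,\xi)]\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and may be nonconvex. The constraints can be evaluated exactly, whereas the derivatives of $f$ must be sampled. The value $m=0$ gives the unconstrained problem.

The main theorem of Shi, Zuo, Liu and Wang [12, Theorem 2] concerns their algorithm Carme-ALM. It states that, with probability at least $0.96$, the algorithm reaches first-order accuracy $2\epsilon$ and second-order accuracy $6\gamma$ in $O(\epsilon^{-3/2}+\gamma^{-3})$ iterations. The cost is

$$\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-4})\ \text{ stochastic gradients}\quad\text{and}\quad\tilde O(\epsilon^{-2}+\gamma^{-4})\ \text{ stochastic Hessians}.$$

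Apart from standard concentration inequalities, the argument uses eleven lemmas. Four more are used for the unconstrained result [12, Theorem 1]. This suggests a question:

> *Can both results be obtained from one elementary descent argument, with no loss in the assumptions or the complexity orders?*

We show that they can, once the parameters are suitably chosen.

### 1.1 Related work

**Second-order optimization.** Nesterov and Polyak [9] established the complexity of cubic regularization. Zhou and Gu [15] combined it with recursive gradient and Hessian estimators. The estimator in [12] is the STORM recursion of Cutkosky and Orabona [4]. Tossing a coin between a descent step and a randomly signed curvature step appears in Arjevani et al. [1].

The closest proof technique to ours is that of Shen et al. [11]. For unconstrained finite sums with $\gamma\asymp\sqrt\epsilon$, they use a trust region of fixed radius, in which a step either gives a definite decrease or ends at an approximate local minimizer. We adapt this alternative to independent tolerances and to constraints. We also follow them in applying Azuma's inequality directly to individual samples.

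Chen et al. [3] recently obtained the better total sample bound $\tilde O(\epsilon^{-3}+\gamma^{-3})$ for unconstrained problems, using a different method with $O(\epsilon^{-2}+\gamma^{-3})$ iterations. As they do, we stop the analysis at the first inaccurate estimate.

**Constrained stochastic optimization.** The merit function is due to Fletcher [7]. Hessian approximations for it that omit third derivatives are classical; see Estrin et al. [6]. Goyens, Eftekhari and Boumal [8] derived deterministic complexity bounds with this function, and our Lemma 2 is the argument of their Proposition 2.2. Dimou and O'Neill [5] analyze a deterministic sequential cubic method under Lipschitz continuity of the Hessians.

With stochastic objectives, second-order guarantees of higher sample cost are given by Wang [14] and, for expectation constraints, by Bollapragada and Kumar [2]. We know of no analysis other than [12] that aims at the constrained bounds displayed above.

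### 1.2 Contributions

Theorem 1 proves the conclusions of [12, Theorem 2] for Carme-ALM, over the whole range of tolerances and with the same success probability and complexity orders. Corollary 1 does the same for [12, Theorem 1]. The sample bounds hold on every run. The extra smoothness assumption of [12] is needed only to restate the conclusion in terms of the Hessian of the merit function. Table 1 shows where the proof is simpler.

| Task | Analysis in [12] | This paper |
|---|---|---|
| Estimation error | Adaptive batches, two nested concentration bounds (Lemmas 1, 2) | Constant batches, one bound (Lemma 1) |
| Feasibility | Two Neumann-series arguments (Lemmas 7, 9) | Orthogonality (Lemma 2) |
| Model error | Comparison with the full merit Hessian (Lemmas 8, 18) | Multiplier Jacobian frozen (Lemma 3) |
| Progress | Young's inequality, $3/2$-powers of indicator bounds, two step lengths (Lemmas 10–13, 17) | Boundary or interior step, one radius (Lemmas 4, 5) |
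| Case $m=0$ | Separate proof (Lemmas 3–6) | Same proof |

Table 1: Ingredients of the two analyses.

We do not use the parameter values printed in [12, (48)–(50)]. Appendix B shows that the theorem is false for those values, whichever iterate is returned. Our values depend on one sufficiently small constant $\theta$, which we do not optimize.

### 1.3 Notation and preliminaries

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\mathbf 1(\cdot)$ for an indicator. We write $J=\nabla c\in\mathbb R^{n\times m}$, $J_k=J(x_k)$ and $c_k=c(x_k)$. The derivative of a map $P$ at $x$ in direction $s$ is $DP(x)[s]$. When $m=0$, all terms involving constraints or multipliers are absent and $\mathrm{Null}(J^\top)=\mathbb R^n$.

The following assumptions are those of [12], with the same numbering.

**Assumption 1** *The iterates lie in an open convex set $\mathcal X$ on which $f\ge-C$ and $\|c\|\le C$.*

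**Assumption 2** *The functions $f$ and $c_i$ are $C^2$. On $\mathcal X$, their gradients are bounded by $L_f$ and $L_c$ and are Lipschitz with constants $L_g^f$ and $L_g^c$. Their Hessians are Lipschitz with constants $L_H^f$ and $L_H^c$.*

**Assumption 3** *Almost surely, $F(\cdot,\xi)$ is $C^2$, its gradient is $L_g^f$-Lipschitz, and its Hessian is $L_H^f$-Lipschitz.*

**Assumption 4** *The errors $\nabla F(x,\xi)-\nabla f(x)$ and $\nabla^2F(x,\xi)-\nabla^2f(x)$ have mean zero and norms at most $\sigma_g$ and $\sigma_h$, respectively.*

**Assumption 5** *There is $\nu>0$ such that $\sigma_{\min}(J_k)\ge\sqrt\nu$ for all $k$.*

**Definition 1** *A point $x$ is an $(\epsilon,\gamma)$-second-order stationary point (SSP) of (1) if some $\lambda\in\mathbb R^m$ satisfies*

$$\|\nabla f(x)+J(x)\lambda\|\le\epsilon,\qquad\|c(x)\|\le\epsilon,\qquad u^\top\Big(\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x)\Big)u\ge-\gamma\tag{2}$$

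*for all unit vectors $u\in\mathrm{Null}(J(x)^\top)$.*

In the estimates below, $O(\cdot)$ hides constants that depend only on $m$, the constants in the assumptions, and two fixed parameters $\rho,\beta$. **These constants never depend on $\theta,\epsilon,\gamma,k$ or $n$.** Only in the final iteration and sample counts do we also treat $\theta$ and the initial gap $\Delta$ as constants. There $\tilde O$ hides a logarithm of $n$ and the inverse tolerances.

## 2 Hybrid stochastic estimator

Let $g_0$ be the average of $B_0^g$ sampled gradients at $x_0$. For $k\ge1$, draw $B^g$ fresh independent samples after $x_k$ is determined, and set

$$g_k=\frac1{B^g}\sum_{i=1}^{B^g}\Big[\nabla F(x_k,\xi_{k,i})+(1-\alpha)\big(g_{k-1}-\nabla F(x_{k-1},\xi_{k,i})\big)\Big].\tag{3}$$

Define $H_k$ in the same way from $\nabla^2F$, with batch sizes $B_0^h$ and $B^h$. These are the recursions [12, (6)–(8)]. Given $\zeta,\eta>0$, call iteration $k$ *accurate* if

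$$\|g_k-\nabla f(x_k)\|\le\zeta\quad\text{and}\quad\|H_k-\nabla^2f(x_k)\|\le\eta.\tag{4}$$

**Lemma 1** *Let Assumptions 1–4 hold, let $\eta,\theta\in(0,1)$, and suppose that all steps have length at most $\eta$. Take $\alpha=\eta$ and*

$$\begin{aligned}B_0^g&=\Big\lceil\frac{16(\sigma_g+2L_g^f)^2}{\zeta^2}\log\frac{4K}\theta\Big\rceil,&B^g&=\lceil\eta B_0^g\rceil,\\ B_0^h&=\Big\lceil\frac{16(\sigma_h+2L_H^f)^2}{\eta^2}\log\frac{4nK}\theta\Big\rceil,&B^h&=\lceil\eta B_0^h\rceil.\end{aligned}\tag{5}$$

*Then iterations $0,\dots,K-1$ are all accurate with probability at least $1-\theta$.*

*Proof.* This is a direct application of Azuma's inequality, carried out in Appendix A. □

## 3 Carme-ALM for equality-constrained optimization

Assumptions 1–5 are in force throughout this section, and $m=0$ is allowed.

### 3.1 Algorithm framework

Put $Z=-(J^\top J)^{-1}J^\top$. The least-squares multiplier, Fletcher's augmented Lagrangian and the Lagrangian Hessian are

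$$\lambda=Z\nabla f,\qquad\mathcal L_\rho=f+\lambda^\top c+\frac\rho2\|c\|^2,\qquad W=\nabla^2f+\sum_i\lambda_i\nabla^2c_i.\tag{6}$$

Differentiation gives

$$\nabla\mathcal L_\rho=(\nabla f+J\lambda)+\rho Jc+\nabla\lambda\,c.\tag{7}$$

Since $\|\lambda(x_k)\|\le L_f/\sqrt\nu$, every iterate satisfies $\mathcal L_\rho(x_0)-\mathcal L_\rho(x_k)\le\Delta$, where $\Delta:=\mathcal L_\rho(x_0)+C+CL_f/\sqrt\nu$. For $m=0$ we take $\Delta=f(x_0)+C$.

The method estimates $\lambda(x_k)$ and $\nabla\lambda(x_k)$ by substituting $g_k,H_k$ for the derivatives of $f$:

$$\tilde\lambda_k=Z(x_k)g_k,\qquad\Lambda_k^\top s=Z(x_k)H_ks+DZ(x_k)[s]\,g_k\quad(s\in\mathbb R^n).$$

It then forms the vector and symmetric matrix

$$G_k=g_k+J_k(\tilde\lambda_k+\rho c_k)+\Lambda_kc_k,\tag{8}$$

$$A_k=H_k+\sum_i\big(\tilde\lambda_{k,i}+\rho c_i(x_k)\big)\nabla^2c_i(x_k)+J_k(\Lambda_k+\rho J_k)^\top+\Lambda_kJ_k^\top,\tag{9}$$

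and the cubic model

$$q_k(s)=G_k^\top s+\frac12s^\top A_ks+\frac\beta2\|c_k\|_1\|s\|^2+\frac M6\|s\|^3.\tag{10}$$

**Condition A** *The step $s_k$ satisfies $\|s_k\|\le\eta$ and $q_k(s_k)\le0$. If $\|s_k\|<\eta$, then also $\|\nabla q_k(s_k)\|\le M\omega^{2/3}$.*

For example, any minimizer of $q_k$ on the ball of radius $\eta$ qualifies. The curvature test is the event

$$\mathcal E_k=\big\{\sqrt m\,\beta\|c_k\|\le\tau,\ \text{ and }\ u^\top A_ku\le-4\tau\ \text{ for some unit }u\in\mathrm{Null}(J_k^\top)\big\}.\tag{11}$$

> **Algorithm 1: Carme-ALM [12]**
>
> For $k=0,\dots,K-1$:
>
> 1. Compute $g_k,H_k,G_k,A_k$, and draw an independent $Q_k\sim\mathrm{Bernoulli}(p)$.
> 2. If $Q_k=1$, set $x_{k+1}=x_k+s_k$, where $s_k$ satisfies Condition A.
> 3. If $Q_k=0$ and $\mathcal E_k$ holds, choose a unit $u_k\in\mathrm{Null}(J_k^\top)$ with $u_k^\top A_ku_k\le-2\tau$. Set $x_{k+1}=x_k\pm\eta u_k$ with an independent fair sign.
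> 4. Otherwise set $x_{k+1}=x_k$.
>
> Return $x_R$, where $R-1$ is uniform on $\{k:Q_k=1\}$. If this set is empty, take $R=0$.

**Remark 1** This is Algorithm 2 of [12] with curvature input $\tau$. There, $\beta$ is written $\rho L_H^\lambda$, and the curvature step has length $\tau$ divided by a Hessian Lipschitz constant. Both $L_H^\lambda$ and that constant are upper bounds, and our choices below amount to taking them large enough. We have corrected two misprints: the sign of the multiplier estimates, and the quantifier on $u$ in (11). The pseudocode in [12] has no output rule. Its analysis samples from all iterates, whereas we sample from those produced by cubic steps.

### 3.2 Complexity analysis

Let $\epsilon\in(0,1]$, $\gamma>0$ and $\theta\in(0,1)$.

**Algorithmic parameters.**

$$\begin{gathered}\tau=\min\{\gamma/5,\sqrt\epsilon\},\qquad\eta=\theta\tau,\qquad\zeta=\begin{cases}\theta^2\min\{\epsilon,\tau\},&m\ge1,\\ \theta^2\epsilon,&m=0,\end{cases}\\ M=\frac\zeta{\theta\eta^2},\qquad\omega=\eta^3,\qquad p=\frac{\eta^2}{2\zeta},\qquad K=\Big\lceil\frac{1+\Delta}{\eta^3}\Big\rceil.\end{gathered}\tag{12}$$

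**Estimator parameters.** We use those of Lemma 1.

The value of $M$ makes the gain $M\eta^3/6$ of a full-length cubic step dominate the estimation error, which is of order $\zeta\eta$. The value of $p$ scales that error down to $\eta^3$. Since $\tau^2\le\min\{\epsilon,\tau\}$, we have

$$\eta^2\le\zeta\le\theta^2\epsilon,\qquad p\le\tfrac12,\qquad M\omega^{2/3}=M\eta^2=\zeta/\theta,\qquad\zeta\le\theta\eta\ \text{ if }m\ge1.\tag{13}$$

We first record the smoothness that the assumptions provide. All steps from $x_k$ stay in the convex set $U_k=\{x\in\mathcal X:\|x-x_k\|\le\eta\}$. Because $J$ is Lipschitz and $\eta\le\theta$, we have $\sigma_{\min}(J)\ge\sqrt\nu/2$ on $U_k$ once $\theta$ is small. We assume this from now on.

Call a map *regular* if both it and its derivative are bounded and Lipschitz on $U_k$, with $O(1)$ constants. The maps $c$, $J$ and $\nabla f$ are regular. Sums and products preserve regularity. So does inversion of a matrix with bounded inverse, because $D(P^{-1})[s]=-P^{-1}DP[s]P^{-1}$. Hence $Z$ and $\lambda$ are regular, with constants independent of $\rho$ and $\beta$, and $W$ is bounded and Lipschitz on $U_k$.

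Let $L_g^\lambda$ bound all the norms $\|\nabla\lambda(x_k)\|$, and fix any

$$\rho\ge(1+L_g^\lambda)/\sqrt\nu.$$

The penalty parameter in [12, (48)] qualifies, since $L_c\ge\sqrt\nu$.

**Lemma 2** *At every iterate, $\|c\|\le\|\nabla\mathcal L_\rho\|$ and $\|\nabla f+J\lambda\|\le(1+L_g^\lambda)\|\nabla\mathcal L_\rho\|$.*

*Proof.* As $J^\top(\nabla f+J\lambda)=0$, the vectors $\nabla f+J\lambda$ and $\rho Jc$ are orthogonal. By (7), each therefore has norm at most $\|\nabla\mathcal L_\rho\|+L_g^\lambda\|c\|$. The first claim follows from $\|\rho Jc\|\ge(1+L_g^\lambda)\|c\|$, and the second follows from the first. □

The next lemma contains all the approximation estimates we need.

**Lemma 3** *There is a constant $\kappa=O(1)$, independent of $\beta$, with the following property. If iteration $k$ is accurate, $x_k+s\in U_k$ and $v\in\mathrm{Null}(J_k^\top)$, then*

$$\|\nabla\mathcal L_\rho(x_k+s)-\nabla\mathcal L_\rho(x_k)-A_ks\|\le\kappa(\eta^2+\eta\|c_k\|),\tag{14}$$

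$$\|\nabla\mathcal L_\rho(x_k+s)-G_k-A_ks\|\le\kappa(\zeta+\eta\|c_k\|),\tag{15}$$

$$|v^\top(A_k-W(x_k))v|\le\kappa(\eta+\|c_k\|)\|v\|^2.\tag{16}$$

*Proof.* Freeze the factor $\nabla\lambda$ in (7) by setting

$$V(x)=\nabla f(x)+J(x)\big(\lambda(x)+\rho c(x)\big)+\nabla\lambda(x_k)c(x).$$

Then $V(x_k)=\nabla\mathcal L_\rho(x_k)$, and on $U_k$

$$\nabla\mathcal L_\rho(x)-V(x)=\big(\nabla\lambda(x)-\nabla\lambda(x_k)\big)c(x)=O\big(\eta(\|c_k\|+\eta)\big).$$

The map $V$ is regular, so $V(x_k+s)=V(x_k)+DV(x_k)s+O(\eta^2)$.

By the product rule, $V(x_k)$ and $DV(x_k)$ are exactly the expressions (8) and (9) with $g_k,H_k,\tilde\lambda_k,\Lambda_k$ replaced by their true values. For $m\ge1$, (4) and (13) give $\tilde\lambda_k-\lambda(x_k)=O(\zeta)$ and $\Lambda_k-\nabla\lambda(x_k)=O(\eta)$, with $\zeta\le\eta$. For $m=0$ these two errors are absent. In both cases,

$$G_k-V(x_k)=O(\zeta+\eta\|c_k\|),\qquad A_k-DV(x_k)=O(\eta).$$

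Together with $\eta^2\le\zeta$, these estimates prove (14) and (15). Finally, $J_k^\top v=0$ implies

$$v^\top DV(x_k)v=v^\top W(x_k)v+\rho\sum_ic_i(x_k)\,v^\top\nabla^2c_i(x_k)v,$$

which proves (16). □

Now fix any $\beta\ge2\kappa$. The constants are thus chosen in the order $\rho$, $\beta$, $\theta$.

Theorem 2 of [12] expresses curvature through $\nabla^2\mathcal L_\rho$. To obtain that form as well, we use the following part of its sixth assumption.

**Assumption 6** *The multiplier $\lambda$ is twice differentiable at the iterates, and the norms $\|\nabla^2\lambda_i(x_k)\|$ are uniformly bounded.*

**Lemma 4** *Suppose that iteration $k$ is accurate, $Q_k=1$ and $\|s_k\|<\eta$. Then $\|c_k\|=O(\eta)$. If moreover $\mathcal E_k$ fails and $\theta$ is small enough, then $x_{k+1}$ is an $(\epsilon,\gamma)$-SSP with multiplier $\lambda(x_{k+1})$. Under Assumption 6, the point $x=x_{k+1}$ then also satisfies*

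$$u^\top\nabla^2\mathcal L_\rho(x)u\ge-\gamma\quad\text{for all unit }u\in\mathrm{Null}(J(x)^\top).\tag{17}$$

*Proof.* We have $\nabla q_k(s)=G_k+A_ks+\beta\|c_k\|_1s+\frac M2\|s\|s$. Condition A and (13) therefore give $\|G_k+A_ks_k\|\le\frac32\zeta/\theta+\beta\eta\|c_k\|_1$. By (15),

$$\|\nabla\mathcal L_\rho(x_{k+1})\|=O(\zeta/\theta+\eta\|c_k\|).\tag{18}$$

If $m\ge1$, the right side is $O(\eta)$, since $\zeta/\theta\le\eta$ and $\|c_k\|\le C$. Lemma 2 yields $\|c_{k+1}\|=O(\eta)$, and hence $\|c_k\|=O(\eta)$. For $m=0$ these bounds are trivial.

Substituting back into (18) gives $\|\nabla\mathcal L_\rho(x_{k+1})\|=O(\zeta/\theta)=O(\theta\epsilon)$. For small $\theta$, Lemma 2 now gives the first two conditions in (2).

Suppose that $\mathcal E_k$ fails. For small $\theta$ we have $\sqrt m\,\beta\|c_k\|\le\tau$, because $\|c_k\|=O(\theta\tau)$. It is therefore the second condition in (11) that fails. By (16),

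$$v^\top W(x_k)v\ge-4\tau-O(\eta)\quad\text{for all }v\in\mathrm{Null}(J_k^\top)\text{ with }\|v\|\le1.$$

Let $u\in\mathrm{Null}(J_{k+1}^\top)$ be a unit vector, and let $v$ be its orthogonal projection onto $\mathrm{Null}(J_k^\top)$. Then

$$\|u-v\|\le\nu^{-1/2}\|J_k^\top u\|=\nu^{-1/2}\|(J_k-J_{k+1})^\top u\|=O(\eta).$$

Since $W$ is bounded and Lipschitz on $U_k$, we obtain $u^\top W(x_{k+1})u\ge-4\tau-O(\theta\tau)$. For small $\theta$ this is at least $-5\tau\ge-\gamma$.

Under Assumption 6, differentiating (7) at $x_{k+1}$ gives

$$u^\top(\nabla^2\mathcal L_\rho-W)u=\sum_ic_i\,u^\top(\rho\nabla^2c_i+\nabla^2\lambda_i)u=O(\eta).$$

The same estimate therefore proves (17). □

It remains to show that the two exceptions in Lemma 4 are rare. We may regard $s_k$, and $u_k$ when $\mathcal E_k$ holds, as chosen before $Q_k$ is drawn. Let $\mathcal F_k$ be the history up to that moment. Then

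$$I_k=\mathbf 1\big(\|s_k\|=\eta\ \text{ or }\ \mathcal E_k\text{ holds}\big)$$

is $\mathcal F_k$-measurable, and $Q_k$ is independent of $\mathcal F_k$.

**Lemma 5** *If iteration $k$ is accurate, then*

$$\mathbb E\big[\mathcal L_\rho(x_{k+1})-\mathcal L_\rho(x_k)\mid\mathcal F_k\big]\le O(\eta^3)-\frac{\eta^3}{12\theta}I_k.$$

*Proof.* **Case 1: $Q_k=1$.** Integrate (15) along the step and use $q_k(s_k)\le0$:

$$\begin{aligned}\mathcal L_\rho(x_{k+1})-\mathcal L_\rho(x_k)&\le G_k^\top s_k+\tfrac12s_k^\top A_ks_k+\kappa\eta(\zeta+\eta\|c_k\|)\\&\le\kappa\zeta\eta+\Big(\kappa\eta^2-\frac\beta2\|s_k\|^2\Big)\|c_k\|-\frac M6\|s_k\|^3.\end{aligned}$$

If $\|s_k\|=\eta$, the middle term is nonpositive because $\beta\ge2\kappa$. Otherwise it is at most $O(\eta^3)$ by Lemma 4. By (13), the change is thus at most

$$O(\zeta\eta)-\frac{\zeta\eta}{6\theta}\mathbf 1(\|s_k\|=\eta).$$

**Case 2: $Q_k=0$.** The iterate moves only if $\mathcal E_k$ holds, and then $\kappa\|c_k\|\le\tau/2$. Integrate (14) along $\pm\eta u_k$ and average over the sign. The linear term cancels, so the mean change is at most

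$$\frac{\eta^2}2u_k^\top A_ku_k+\kappa\eta^3+\kappa\eta^2\|c_k\|\le\kappa\eta^3-\frac{\tau\eta^2}2=\kappa\eta^3-\frac{\eta^3}{2\theta}.$$

Weight the two cases by $p$ and $1-p$. The claim follows from $p\zeta\eta=\eta^3/2$ and $1-p\ge1/2$. □

**Theorem 1** *Let Assumptions 1–5 hold, and fix $\rho$ and $\beta$ as above. There is $\theta\in(0,1)$, independent of $\epsilon,\gamma,\Delta$ and $n$, such that for all $\epsilon\in(0,1]$ and $\gamma>0$, Carme-ALM with parameters (5) and (12) has the following properties.*

*(i) It performs $K=O(\epsilon^{-3/2}+\gamma^{-3})$ iterations and, with probability at least $0.96$, returns an $(\epsilon,\gamma)$-SSP $x_R$. If Assumption 6 also holds, $\theta$ can be chosen so that $x_R$ satisfies (17) on the same event.*

*(ii) Every run uses $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-4})$ stochastic gradients and $\tilde O(\epsilon^{-2}+\gamma^{-4})$ stochastic Hessians.*

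*Proof.* **Part I: Second-order stationarity.** Let $T$ be the first inaccurate iteration, with $T=K$ if there is none. Then $\{k<T\}\in\mathcal F_k$. Multiply the inequality of Lemma 5 by $\mathbf 1(k<T)$, sum over $k$, and take expectations:

$$-\Delta\le\mathbb E[\mathcal L_\rho(x_T)-\mathcal L_\rho(x_0)]\le O(K\eta^3)-\frac{\eta^3}{12\theta}\,\mathbb E\sum_{k<T}I_k.$$

Since $\Delta\le K\eta^3$, this gives $\mathbb E\sum_{k<T}I_k=O(\theta K)$.

Put $N=\sum_{k<K}Q_k$ and $N'=\sum_{k<T}Q_kI_k$. As $Q_k$ is independent of $\mathcal F_k$, we have $\mathbb EN'=O(\theta Kp)$. Chebyshev's inequality gives

$$\Pr(N<Kp/2)\le\frac4{Kp}\le8\zeta\eta\le8\theta.$$

On a run with $T=K$ and $N>0$, the output rule selects an index with $I_k=1$ with probability $N'/N$. Every other choice gives the required point, by Lemma 4. Using Lemma 1, the failure probability is therefore at most

$$\Pr(T<K)+\Pr(N<Kp/2)+\frac{2\,\mathbb EN'}{Kp}=O(\theta).$$

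Fix $\theta$ small enough that Lemma 4 applies and this bound is at most $0.04$.

**Part II: Iteration and sample complexity.** By (12),

$$\eta^{-1}=O(\epsilon^{-1/2}+\gamma^{-1}),\qquad\zeta^{-1}=O(\epsilon^{-1}+\gamma^{-1}).$$

Hence $K=O(\eta^{-3})=O(\epsilon^{-3/2}+\gamma^{-3})$. An estimator with initial batch size $B_0$ makes at most

$$B_0+2K\lceil\eta B_0\rceil=O(\eta^{-2}B_0+\eta^{-3})\tag{19}$$

queries. For Hessians, $B_0=\tilde O(\eta^{-2})$, which gives $\tilde O(\epsilon^{-2}+\gamma^{-4})$. For gradients, $B_0=\tilde O(\zeta^{-2})$, which gives

$$\tilde O\big((\epsilon^{-1}+\gamma^{-2})(\epsilon^{-2}+\gamma^{-2})\big)=\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-4}).\qquad\square$$

## 4 Carme for unconstrained optimization

For $m=0$, Algorithm 1 is Carme [12, Algorithm 1]. In this case [12, Theorem 1] states a smaller gradient count and an explicit dependence of $K$ on $\Delta$ and $L_H^f$. Both follow from the proof above.

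**Corollary 1** *Let $m=0$ and let Assumptions 1–4 hold. Let $\epsilon\in(0,1)$ and $0<\gamma^3<240\Delta(L_H^f)^2$. With suitable parameters, Carme returns an $(\epsilon,\gamma)$-SSP with probability at least $0.96$ after*

$$O\big(\Delta(L_H^f)^{1/2}\epsilon^{-3/2}+\Delta(L_H^f)^2\gamma^{-3}\big)$$

*iterations, where the implied constant is absolute. It uses $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-3})$ stochastic gradients and $\tilde O(\epsilon^{-2}+\gamma^{-4})$ stochastic Hessians.*

*Proof.* Here $\zeta=\theta^2\epsilon$, so (19) gives the sample counts. In Lemma 3 we have $V=\nabla f$ and may take $\kappa=2+L_H^f$. In Lemma 4 we have $v=u$. Consequently $\theta$ depends only on $L_H^f$.

Apply Theorem 1 to $z\mapsto f(az)/\Delta$, where $a=(\Delta/L_H^f)^{1/3}$, with tolerances $\min\{1,a\epsilon/\Delta\}$ and $a^2\gamma/\Delta$. This only rescales the parameters of Carme. The new gap and Hessian Lipschitz constant both equal one, so $\theta$ is absolute and

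$$K=O\big(1+\Delta(L_H^f)^{1/2}\epsilon^{-3/2}+\Delta(L_H^f)^2\gamma^{-3}\big).$$

The restriction on $\gamma$ absorbs the first term. □

## 5 Conclusion

With a common radius for its two kinds of steps, Carme-ALM can be analyzed through one alternative. Either an available step gives a definite expected decrease of the merit function, or the cubic step ends at an approximate second-order stationary point. This yields the constrained and unconstrained complexity bounds of [12] together, and it requires no smoothness beyond Lipschitz Hessians.

## A Proof of Lemma 1

We use the following form of Azuma's inequality. If $X_1,\dots,X_\ell$ are martingale differences with $\|X_j\|\le a_j$ almost surely, for deterministic $a_j$, then for $t>0$

$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{8\sum_ja_j^2}\Big).\tag{20}$$

Here $d=1$ for Euclidean vectors [10, Theorem 3.5], and $d=n$ for symmetric $n\times n$ matrices [13, Theorem 7.1].

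*Proof.* Write $e_k=g_k-\nabla f(x_k)$, $Y(x,\xi)=\nabla F(x,\xi)-\nabla f(x)$ and $S=\sigma_g+2L_g^f$. With $\alpha=\eta$, recursion (3) becomes

$$e_k=(1-\eta)e_{k-1}+\frac1{B^g}\sum_i\big[Y(x_k,\xi_{k,i})-Y(x_{k-1},\xi_{k,i})+\eta Y(x_{k-1},\xi_{k,i})\big].$$

Each bracket has conditional mean zero and norm at most $S\eta$. Unrolling the recursion for fixed $k$ expresses $e_k$ as a sum of martingale differences, one for each sample, with

$$\sum_ja_j^2\le\frac{\sigma_g^2}{B_0^g}+\frac{S^2\eta^2}{B^g}\sum_{t\ge0}(1-\eta)^{2t}\le\frac{S^2}{B_0^g}+\frac{S^2\eta}{B^g}\le\frac{2S^2}{B_0^g}.$$

By (20) and (5), $\Pr(\|e_k\|>\zeta)\le\theta/(2K)$. The same calculation applies to $H_k$, with $S=\sigma_h+2L_H^f$, $d=n$ and threshold $\eta$. A union bound over these $2K$ events finishes the proof. □

## B The original parameters

This appendix is not used in the proofs above. It explains why the parameters had to change.

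In [12, (28) and (53)], the descent estimate controls the probability of a large gradient at $x_{k+1}$ *conditional on $Q_k=1$*. The subsequent summation uses it as an unconditional probability. When $p$ is small the two can be very different, and the stated conclusion can fail.

Let $\gamma=\epsilon$ be small, write $x=(y,z)$, and take

$$F(x,\xi)=f(x)=\tfrac12y^2,\qquad c(x)=z,\qquad x_0=(3\epsilon,0),\qquad\mathcal X=(-1,1)\times(-\epsilon^2,\epsilon^2).$$

Then $\lambda\equiv0$, $\mathcal L_\rho=(y^2+\rho z^2)/2$, and all estimates are exact. If the subproblems are solved exactly, the iterates remain in $[0,3\epsilon]\times\{0\}$. All six assumptions of [12] hold, with $C=\epsilon^2$ and the other constants independent of $\epsilon$.

The formulas [12, (48)–(50)] give an auxiliary tolerance of order $\epsilon$, and

$$\Delta=\Theta(\epsilon^2),\qquad K=\Theta(\Delta\epsilon^{-3})=\Theta(\epsilon^{-1}),\qquad p=\Theta(\epsilon^{3/2}).$$

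The upper limit imposed there on $\gamma$ has order $\Delta^{1/3}$, so it is satisfied.

With probability at least $1-(K+1)p=1-O(\sqrt\epsilon)$, no cubic step is taken. No curvature step is taken either, because the model Hessian is positive definite. On this event every iterate equals $x_0$. However,

$$\|\nabla f(x_0)+J(x_0)\mu\|\ge3\epsilon\quad\text{for every multiplier }\mu.$$

This contradicts the bound $2\epsilon$ asserted with probability $0.96$ in [12, Theorem 2]. Deleting the variable $z$ gives a counterexample to the printed parameters of [12, Theorem 1].

The example uses a gap $\Delta$ that shrinks with $\epsilon$, as those statements allow. We make no claim about whether the original parameters succeed on a fixed problem as the tolerances tend to zero.
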